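# An Affine-Scaling Newton Method for Box Constrained Equations That Are Semismooth in Unknown Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box constrained equations whose mapping is defined only in the interior of the box and may have no limit on the boundary. A strictly feasible trust-region method is proposed whose local phase applies Newton's method to a ray in logarithmic coordinates. If the squared residual is continuously differentiable in the interior, then either the residuals tend to zero or every accumulation point is asymptotically stationary. For the local analysis, the mapping is assumed to be a semismooth function of finitely many monomials whose real exponents are unknown to the method. If these monomials accumulate at a zero satisfying a rank condition, they converge Q-superlinearly, and Q-quadratically in the strongly semismooth case. For a smooth outer function and rational exponents, an error bound for a limiting system can replace the rank condition. For semialgebraic mappings and residuals tending to zero, a monomial representation exists if and only if the scaled Jacobians are bounded on logarithmic balls of fixed radius around a subsequence of the iterates.

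**Key Words.** Affine scaling, box constraints, non-Lipschitz equations, semismooth functions, monomial coordinates, semialgebraic mappings, quadratic convergence.

## 1 Introduction

Let $\Omega=\{x\in\mathbb R^n\mid l\le x\le u\}$ be a box with $-\infty\le l_i<u_i\le+\infty$. This paper is about the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

for a locally Lipschitz mapping $F:\operatorname{int}\Omega\to\mathbb R^n$. Since $F$ has no boundary values, solving (1) means producing interior points $x^k$ with $F(x^k)\to0$.

Kanzow and Klug [21] proposed an affine-scaling trust-region method for (1). Their local result [21, Theorem 4.1] assumes that $F$ is semismooth on an open set containing $\Omega$ and that the iterates accumulate at a zero $x^*$ where all matrices in $\partial F(x^*)$ are nonsingular. It gives Q-superlinear convergence, and Q-quadratic convergence for strongly semismooth $F$. They keep the iterates in the interior because models with logarithmic terms, for instance, are undefined on the boundary. Such models, however, lie outside their theory.

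The nonsingularity assumption has been weakened considerably. Levenberg–Marquardt methods [22], the LP-Newton method [17] and the bundle method of Charisopoulos and Davis [7] use an error bound together with a uniform linearization property. The active-set method of [11] needs a full rank condition for the inactive variables and an error bound for identifying them. In all these works the mapping is Lipschitz continuous at the solution. The semismooth* Newton method [18] does not need this, but its approximation step must supply a point of the graph within $O(\|x^k-x^*\|)$ of $(x^*,0)$. Non-Lipschitz terms have also been treated by transformations or regularizations that use their known form [2, 8, 12].

We are mainly interested in mappings that have no limit at the solution. A small example on $\Omega=\mathbb R^2_+$ is

$$F(x)=\big(x_2x_1^{-a}-1,\ x_1\big),\qquad a>1. \tag{2}$$

Here $F(x)\to0$ if and only if $x\to0$ and $x_2/x_1^a\to1$. Identifying the active bounds is not enough, because the method must also find the curve along which to approach them. The projected Newton step of [21] is rejected at every point with a sufficiently small residual, see Example 5.1. Similar ratios occur when a chemical phase disappears or a firm stops producing.

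We describe a method that uses only values and generalized Jacobians of $F$ at interior points. Assuming that $\|F\|^2$ is continuously differentiable in the interior, we prove three results.

- Suppose that $F$ is a semismooth function of finitely many monomials, such as $x_2x_1^{-a}$ and $x_1$, and that these accumulate at a zero. Under a rank condition that concerns only the monomials with positive limit, the monomials converge Q-superlinearly, and Q-quadratically in the strongly semismooth case. For a smooth outer function and rational exponents, an error bound for the limiting system suffices (Theorem 4.2). The hypotheses of [21, Theorem 4.1] are a special case, in which we obtain the same conclusions (Corollary 4.7).
- For semialgebraic $F$ and residuals tending to zero, such a representation exists exactly when the scaled Jacobians are bounded on logarithmic balls of fixed radius around a subsequence (Theorem 4.8).
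- Global convergence to asymptotic stationarity, or to zero residual, needs neither bounded Jacobians nor a uniformly continuous scaled gradient (Theorem 3.2).

To our knowledge, no superlinear convergence result was available for this class of problems. The closest ideas come from other fields. Polyhedral endgames [20] estimate the direction of a diverging homotopy path from logarithms of its coordinates. Roots of sparse polynomial systems on a toric boundary are computed in [15, 25], in charts built from the known exponents. For exponential families without a maximum likelihood estimate, Eck and Geyer [16] find the escape directions from the approximate null space of the Fisher information. Our stationarity measure is of the type studied by Haeser, Liu and Ye [19], who obtain complexity bounds under a scaled smoothness condition.

Section 2 presents the method. Sections 3 and 4 treat its global and local convergence. Examples follow in Section 5, and Section 6 discusses the limits of the results.

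Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\partial$ is Clarke's generalized Jacobian [9]. We write $a_j\asymp b_j$ if $a_j=O(b_j)$ and $b_j=O(a_j)$. A mapping $G$ is called *semismooth* at $y^*$ if it is Lipschitz near $y^*$ and

$$\sup_{W\in\partial G(y)}\|G(y)-G(y^*)-W(y-y^*)\|=o(\|y-y^*\|)\qquad(y\to y^*).$$

It is *strongly semismooth* if the right-hand side is $O(\|y-y^*\|^2)$. The directional differentiability contained in the usual definition [26] is not needed.

## 2 Description of the Method

Our standing assumption concerns only the interior of the box.

**(A)** $F$ is locally Lipschitz and $f:=\frac12\|F\|^2$ is continuously differentiable on $\operatorname{int}\Omega$.

By [9, Theorem 2.6.6], we then have $\nabla f(x)=H^TF(x)$ for all $H\in\partial F(x)$.

We begin with the local phase. It works in the coordinates $z=\lambda(x)$ given by

$$z_i=\begin{cases}\ln(x_i-l_i)-\ln(u_i-x_i),& l_i,u_i\text{ finite},\\ \ln(x_i-l_i),&\text{only } l_i\text{ finite},\\ -\ln(u_i-x_i),&\text{only } u_i\text{ finite},\\ \operatorname{arsinh}x_i,&\text{otherwise}.\end{cases}$$

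The map $\lambda:\operatorname{int}\Omega\to\mathbb R^n$ is a diffeomorphism, and each $x_i$ is a rational function of $\exp(z_i)$. Put $\xi:=\lambda^{-1}$ and $\Phi:=F\circ\xi$. The elements of $\partial\Phi(z)=\partial F(x)\xi'(z)$ are the *scaled Jacobians*. On the orthant they have the form $H\operatorname{diag}(x)$.

For $S\subseteq\{1,\dots,n\}$, let $\mathbb R^S$ be the space of vectors supported in $S$, and let

$$\sigma_S(M):=\min\{\|Mh\|\mid h\in\mathbb R^S,\ \|h\|=1\}.$$

If $\sigma_S(M)>0$, let $M^Sb$ denote the minimizer of $\|Mh-b\|$ over $h\in\mathbb R^S$. Then $\|M^S\|=1/\sigma_S(M)$, and $M^SMh=h$ for $h\in\mathbb R^S$. We set $\sigma_\emptyset(M)=\infty$ and $M^\emptyset=0$.

In example (2), the solution is approached along a ray in $z$-space. We therefore iterate on a base point $c$ and a direction $v$. Both are corrected by least squares in the variables $S$, using a linearization further out on the ray. The direction is then doubled, which squares the small slacks. A constant $\eta\in(0,1)$ is fixed throughout.

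**Algorithm 2.1 (Ray Iteration)**

- **(R.0)** Given $c^0,v^0\in\mathbb R^n$, an index set $S$ and $\gamma>0$, set $j:=0$.
- **(R.1)** Set $N_j:=j+4$ and $w^j:=c^j+N_jv^j$. Choose $M_j\in\partial\Phi(w^j)$. If $\sigma_S(M_j)<\gamma$, abandon the call.
- **(R.2)** Set
$$c^{j+1}:=c^j+M_j^S\big(N_jM_jv^j-\Phi(w^j)\big),\qquad v^{j+1}:=2\big(v^j-M_j^SM_jv^j\big).$$
- **(R.3)** Abandon the call unless
$$\|\Phi(c^{j+1}+v^{j+1})\|+\|c^{j+1}-c^j\|+\|v^{j+1}-2v^j\|\le\eta^j. \tag{3}$$
- **(R.4)** Set $j\leftarrow j+1$, and go to (R.1).

To start this iteration at a point $z$ with $M\in\partial\Phi(z)$, we need a set $S$ and a splitting $z=c^0+v^0$. The sets come from column pivoting [5]. Order the columns of $M$ so that each has, among the remaining ones, the largest distance from the span of its predecessors. Let $S_q$ consist of the first $q$ indices, for $0\le q\le n$.

We use two kinds of splittings. The first is available when $\sigma_S(M)>0$:

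$$c^0:=M^SMz,\qquad v^0:=z-c^0. \tag{4}$$

The second looks for monomials of moderate size with integer exponents. Put $|b|_z^2:=\|b\|^2+(b^Tz)^2$. Let $\ell_r(z)$ be the least number such that $r$ linearly independent vectors $b\in\mathbb Z^n$ satisfy $|b|_z\le\ell_r(z)$. Choose linearly independent $b_1,\dots,b_n\in\mathbb Z^n$ with $|b_r|_z\le2^n\ell_r(z)$ for all $r$. An LLL-reduced basis has this property [23, Proposition 1.12]. With $\Pi_r$ the orthogonal projector onto $\operatorname{span}\{b_1,\dots,b_r\}$, take

$$c^0:=\Pi_rz,\qquad v^0:=z-c^0,\qquad r=0,\dots,n. \tag{5}$$

We now turn to the global phase. Let $d_i(x,s):=\min\{1,u_i-x_i\}$ for $s\ge0$ and $d_i(x,s):=\min\{1,x_i-l_i\}$ for $s<0$. Define

$$\|p\|_x^2:=\sum_{i=1}^n\frac{p_i^2}{d_i(x,p_i)^2},\qquad D(x):=\operatorname{diag}\big(d_i(x,-[\nabla f(x)]_i)\big),\qquad\chi(x):=\|D(x)\nabla f(x)\|.$$

This combines the sign rule of Coleman and Li [10] with Dikin's ellipsoid [13]. We have $\|p\|\le\|p\|_x$. Moreover, a step $p$ leaves each finite slack at least $1-\|p\|_x$ times as large as before.

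Write $\chi_k:=\chi(x^k)$ and $\|\cdot\|_k:=\|\cdot\|_{x^k}$. For $H_k\in\partial F(x^k)$, let

$$\operatorname{pred}_k(p):=f(x^k)-\tfrac12\|F(x^k)+H_kp\|^2.$$

The Cauchy step $p_C^k$ maximizes $\operatorname{pred}_k$ among the vectors $p=-\tau D(x^k)^2\nabla f(x^k)$ with $\tau\ge0$ and $\|p\|_k\le\Delta_k$. We admit any step with

$$\|p^k\|_k\le\Delta_k,\qquad\operatorname{pred}_k(p^k)\ge\max\{\operatorname{pred}_k(p_C^k),\ \kappa\chi_k\|p^k\|_k\}. \tag{6}$$

The last term gives a descent condition of the kind used in [1].

**Algorithm 2.2 (Trust-Region Method with Ray Iteration)**

- **(S.0)** Choose $x^0\in\operatorname{int}\Omega$, $0<\Delta_0\le\theta<1$, $\kappa\in(0,\frac12]$, $0<\rho_1<\rho_2<1$ and $0<\omega_1<1<\omega_2$. Set $k:=0$.
- **(S.1)** If $\nabla f(x^k)=0$, stop.
- **(S.2)** Choose $H_k\in\partial F(x^k)$, and set $z:=\lambda(x^k)$, $M:=H_k\xi'(z)$, $\gamma:=\|F(x^k)\|$. For $q=n,\dots,0$, call Algorithm 2.1 with $S=S_q$ and each available splitting (4), (5). During a call, the points $x^{k+j}:=\xi(c^j+v^j)$ are tentative iterates. They are discarded if the call is abandoned.
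- **(S.3)** (Optional.) If a point $\tilde x\in\operatorname{int}\Omega$ with $\|F(\tilde x)\|\le\eta\|F(x^k)\|$ is at hand, set $x^{k+1}:=\tilde x$, $\Delta_{k+1}:=\Delta_k$, and go to (S.6).
- **(S.4)** Compute $p^k$ satisfying (6), and let $r_k:=(f(x^k)-f(x^k+p^k))/\operatorname{pred}_k(p^k)$. If $r_k\ge\rho_1$, the iteration is *successful* and $x^{k+1}:=x^k+p^k$. Otherwise $x^{k+1}:=x^k$.
- **(S.5)** Let $\Delta_{k+1}$ be $\omega_1\Delta_k$ if $r_k<\rho_1$, $\min\{\theta,\omega_2\Delta_k\}$ if $r_k\ge\rho_2$, and $\Delta_k$ otherwise.
- **(S.6)** Set $k\leftarrow k+1$, and go to (S.1).

**Remark 2.3** (a) All iterates and all evaluation points lie in $\operatorname{int}\Omega$.

(b) Step (S.2) is a watchdog strategy [6]. A call that is never abandoned produces all remaining iterates. Each of them costs one generalized Jacobian, one least squares factorization and two values of $F$.

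(c) Natural candidates in (S.3) are the discarded points and the projected Newton point of [21].

From now on, we assume that the method does not stop in (S.1), so that $\{x^k\}$ is infinite.

## 3 Global Convergence

We first check that (6) can always be satisfied.

**Lemma 3.1** *Under Assumption (A),*

$$\operatorname{pred}_k(p_C^k)\ge\tfrac12\chi_k\|p_C^k\|_k\ge\tfrac12\chi_k\min\{\Delta_k,\ \chi_k/\|H_k\|^2\}.$$

**Proof.** Let $d:=-D(x^k)^2\nabla f(x^k)$. For $\tau\ge0$ we have $\|\tau d\|_k=\tau\chi_k$ and $\operatorname{pred}_k(\tau d)=\tau\chi_k^2-\frac12\tau^2\|H_kd\|^2$. Also $H_kd\ne0$, since $F(x^k)^TH_kd=-\chi_k^2$. The maximizer is therefore $\tau=\min\{\Delta_k/\chi_k,\ \chi_k^2/\|H_kd\|^2\}$, with value at least $\frac12\tau\chi_k^2$. The second inequality follows from $\|d\|\le\chi_k$. $\square$

**Theorem 3.2** *Under Assumption (A), either $F(x^k)\to0$, or there are indices $k'=k'(k)\ge k$ such that*

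$$\chi(x^{k'})\to0\quad\text{and}\quad\|x^{k'}-x^k\|\to0\qquad(k\to\infty). \tag{7}$$

**Proof.** Suppose that $F(x^k)\not\to0$. By (3), every call in (S.2) is abandoned. Hence $\{f(x^k)\}$ is nonincreasing, and (S.3) is used only finitely often. From (6) we get

$$\sum_{k\text{ successful}}\chi_k\|p^k\|_k\le\frac{f(x^0)}{\rho_1\kappa}. \tag{8}$$

Assume that $\chi_k\ge\delta>0$ for all large $k$. Then the lengths $\|p^k\|_k$ of the successful steps are summable, so $x^k$ converges to some $\bar x$. These lengths are at most $\theta<1$, so the product of the factors $1-\|p^k\|_k$ is positive. Thus every finite slack stays away from zero, and $\bar x\in\operatorname{int}\Omega$.

On a compact neighbourhood of $\bar x$, the generalized Jacobians are bounded and $\nabla f$ is uniformly continuous. By (6) and the mean value theorem, there is a point $\tilde x^k$ between $x^k$ and $x^k+p^k$ with

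$$|r_k-1|\le\frac{\|\nabla f(\tilde x^k)-\nabla f(x^k)\|+\frac12\|H_k\|^2\Delta_k}{\kappa\delta}.$$

So there is $\bar\Delta>0$ such that every sufficiently late iteration with $\Delta_k\le\bar\Delta$ is successful. Consequently $\inf_k\Delta_k>0$, and infinitely many iterations are successful. By Lemma 3.1, these decrease $f$ by amounts bounded away from zero. This is impossible, so $\liminf_k\chi_k=0$.

Now let $\delta_k:=1/k+\sum_{i\ge k}\chi_i\|x^{i+1}-x^i\|$, which tends to zero by (8). Let $k'\ge k$ be the first index with $\chi_{k'}\le\sqrt{\delta_k}$. Then $\sqrt{\delta_k}\,\|x^{k'}-x^k\|\le\delta_k$, and (7) follows. $\square$

In case (7), every accumulation point $x^*$ is *asymptotically stationary*: it is a limit of iterates along which $\chi$ tends to zero. If $\nabla f$ extends continuously to $x^*$, this gives the usual first order conditions for minimizing $f$ on $\Omega$. If $\chi$ is uniformly continuous, (7) gives $\chi_k\to0$, in analogy to [21, Theorem 3.4].

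**Remark 3.3** The method of [21] does not have this property under (A) alone. Take $F(x)=(1+\sqrt{x_1},\,x_2)$ on $\mathbb R_+\times\mathbb R$, with $x_1^0<\frac1{16}$, $x_2^0>0$ and $\eta\|F(x^0)\|\le1$. Its Newton test is never passed because $\|F\|>1$. With the Coleman–Li scaling, a Cauchy step with stepsize $\tau$ reduces $\sqrt{x_1}$ by at least $\tau/4$ and multiplies $x_2$ by $1-\tau$. If Cauchy steps are used, the accepted stepsizes thus sum to at most $4\sqrt{x_1^0}<1$. Hence $[\nabla f(x^k)]_2=x_2^k$ stays away from zero, although $x_2$ is a free variable.

## 4 Local Convergence

For a matrix $P\in\mathbb R^{m\times n}$ with rows $a_i^T$, define

$$y(z):=\big(\exp(a_1^Tz),\dots,\exp(a_m^Tz)\big),\qquad Y(z):=\operatorname{diag}y(z).$$

On the orthant, $y_i=x_1^{a_{i1}}\cdots x_n^{a_{in}}$. The exponents may have either sign, and $m$ is arbitrary.

**Definition 4.1** A *monomial representation* of $F$ is a triple $(P,G,y^*)$ with the following properties. The point $y^*$ lies in the closure of $y(\mathbb R^n)$. The mapping $G$ is defined near $y^*$, is semismooth at $y^*$, and satisfies $G(y^*)=0$. Finally, $\Phi(z)=G(y(z))$ whenever $y(z)$ is sufficiently close to $y^*$.

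Given a representation, let $I:=\{i\mid y_i^*>0\}$ and $J:=\{i\mid y_i^*=0\}$. Let $P_I$ consist of the rows in $I$, and put

$$V:=\ker P_I,\qquad t(v):=\max_{i\in J}\exp(a_i^Tv).$$

Here $V=\mathbb R^n$ if $I=\emptyset$, and $t\equiv0$ if $J=\emptyset$. Let $\bar y(c)$ be $y(c)$ with the components in $J$ replaced by zero. The *limiting system* is $\Phi_\infty(c):=G(\bar y(c))$. It is defined when $\bar y(c)$ is near $y^*$ and is invariant under translations by $V$.

We use Clarke's chain rule [9, Corollary to Theorem 2.6.6] in the following form. If $y(z)$ is near $y^*$, $M\in\partial\Phi(z)$ and $h\in\mathbb R^n$, then

$$Mh=WY(z)Ph\quad\text{for some }W\in\partial G(y(z)), \tag{9}$$

where $W$ may depend on $h$. In particular, these matrices $M$ are uniformly bounded. A limit of such matrices as $y(z)\to y^*$ is called a *limiting Jacobian*. By (9), every limiting Jacobian vanishes on $V$.

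We need one of the following two conditions.

**(B)** The kernel of every limiting Jacobian equals $V$.

**(C)** $P_I$ is rational, $G$ is continuously differentiable near $y^*$, and $\operatorname{dist}(c,\Phi_\infty^{-1}(0))=O(\|\Phi_\infty(c)\|)$ for $c$ near a point $\bar c$ with $\bar y(\bar c)=y^*$.

Any two such points $\bar c$ differ by an element of $V$, so the choice does not matter. Neither condition asks the residual to control the vanishing monomials. If $I=\emptyset$, then (B) holds automatically.

**Theorem 4.2** *Let (A) hold, and let $\{x^k\}$ be generated by Algorithm 2.2. Let $(P,G,y^*)$ be a monomial representation satisfying (B) or (C), and suppose that $y^*$ is an accumulation point of $y^k:=y(\lambda(x^k))$. Then the following hold.*

*(a) Some call of Algorithm 2.1 is never abandoned, $y^k\to y^*$, and $\|F(x^k)\|=O(\|y^k-y^*\|)$.*

*(b) The sequence $\{y^k\}$ converges Q-superlinearly.*

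*(c) If $G$ is strongly semismooth at $y^*$, it converges Q-quadratically.*

*(d) If $\{x^k\}$ has an accumulation point $x^*$, then $x^k\to x^*$ R-superlinearly, and R-quadratically in case (c). These are Q-rates if the columns of $P_I$ belonging to the active bounds at $x^*$ are zero.*

The proof rests on two lemmas and two propositions. In the lemmas, we fix $\bar c$ with $\bar y(\bar c)=y^*$ and let $Z=\{\bar c\}$. If $G$ is continuously differentiable, $Z$ may instead be the set of all zeros of $\Phi_\infty$ in a sufficiently small closed ball around $\bar c$.

**Lemma 4.3** *There are $\delta\in(0,1)$, $C\ge1$ and a nondecreasing function $\psi\ge0$ with $\psi(s)\to0$ as $s\to0$ such that the following holds. If $\hat c\in Z$, $v\in V$, $t(v)\le\delta$, $\|h\|\le\delta$, $w=\hat c+v+h$ and $M\in\partial\Phi(w)$, then*

$$\|y(w)-\bar y(\hat c)\|+\|\Phi(w)\|\le C(\|h\|+t(v)), \tag{10}$$

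$$\|Mv\|\le C\,t(v)^{1/2}, \tag{11}$$

$$\|\Phi(w)-Mh\|\le\psi(\|h\|)\|h\|+C\,t(v). \tag{12}$$

*If $Z=\{\bar c\}$ and $G$ is strongly semismooth at $y^*$, we may take $\psi(s)=O(s)$.*

**Proof.** Write $y=y(w)$, $\hat y=\bar y(\hat c)$ and $t=t(v)$. Then

$$y_i=\hat y_i\exp(a_i^Th)\quad(i\in I),\qquad y_i=\exp(a_i^T(\hat c+h))\exp(a_i^Tv)\quad(i\in J). \tag{13}$$

Since $Z$ is bounded, there is a constant $C'$ with

$$\|y-\hat y\|\le C'\max\{\|h\|,t\},\qquad\|Y(w)Ph-(y-\hat y)\|\le C'(\|h\|^2+t).$$

For small $\delta$, the representation is valid at $w$. As $G$ is Lipschitz and $G(\hat y)=0$, we obtain (10).

The components of $Y(w)Pv$ in $I$ vanish. For $i\in J$, the number $s=a_i^Tv$ is negative, and $|s|\exp(s)\le\exp(s/2)\le t^{1/2}$. Thus (11) follows from (9) and (13).

Finally, there is a nondecreasing $\omega$ with $\omega(s)\to0$ as $s\to0$, independent of $\hat c\in Z$, such that

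$$\|G(y)-W(y-\hat y)\|\le\omega(\|y-\hat y\|)\|y-\hat y\|\qquad\forall W\in\partial G(y).$$

This is semismoothness if $Z=\{\bar c\}$, and it follows from the local uniform continuity of $G'$ otherwise. With (9) we get

$$\|\Phi(w)-Mh\|\le C'\omega(C'\|h\|)\|h\|+O(\|h\|^2+t),$$

which is (12). In the strongly semismooth case, $\omega(s)=O(s)$. $\square$

Estimate (11) holds however large $v$ is. For this reason the slacks need not be balanced in any way.

To describe one step of Algorithm 2.1, suppose that

$$c^j=\hat c+\alpha^j,\qquad v^j=2^j\hat v+\beta^j,\qquad\hat c\in Z,\quad\hat v\in V,\quad\alpha^j,\beta^j\in\mathbb R^S. \tag{14}$$

By (R.2), this form passes from $j$ to $j+1$. We put

$$\varepsilon_j:=\|\alpha^j\|+N_j\|\beta^j\|,\qquad t_j:=t(\hat v)^{2^j},\qquad s_j:=t_j^{N_j/2}.$$

**Lemma 4.4** *If (14) holds with $\varepsilon_j\le\delta$, $t_j\le\delta$ and $\sigma_S(M_j)\ge\mu>0$, then, with $K:=5C/\mu$,*

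$$N_{j+1}\|\beta^{j+1}\|\le Ks_j,\qquad\varepsilon_{j+1}\le K\big(\psi(\varepsilon_j)\varepsilon_j+s_j\big). \tag{15}$$

**Proof.** We have $w^j=\hat c+v+h$ with $v:=N_j2^j\hat v$ and $h:=\alpha^j+N_j\beta^j$. Here $t(v)=s_j^2\le\delta$ and $\|h\|\le\varepsilon_j$. Since $M_j^SM_j$ is the identity on $\mathbb R^S$, (R.2) gives

$$\alpha^{j+1}=M_j^S\big(M_jv+M_jh-\Phi(w^j)\big),\qquad\beta^{j+1}=-\frac2{N_j}M_j^SM_jv.$$

By (11), (12) and $N_{j+1}/N_j\le\frac54$,

$$\|\alpha^{j+1}\|\le\frac{\psi(\varepsilon_j)\varepsilon_j+2Cs_j}{\mu},\qquad N_{j+1}\|\beta^{j+1}\|\le\frac{5Cs_j}{2\mu}.$$

Both claims follow. $\square$

The next result needs neither (B) nor (C), and it applies to any index set and any initial splitting.

**Proposition 4.5** *Suppose that a call of Algorithm 2.1 is never abandoned, and let $z^j:=c^j+v^j$. If $(P,G,y^*)$ is a monomial representation and $y(z^j)$ accumulates at $y^*$, then the convergence statements of Theorem 4.2 hold for $y(z^j)$ and $\xi(z^j)$.*

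**Proof.** By (3), the limits $\bar c:=\lim c^j$ and $\hat v:=\lim2^{-j}v^j$ exist. We have $\alpha^j:=c^j-\bar c\in\mathbb R^S$ and

$$\beta^j:=v^j-2^j\hat v=-\sum_{i\ge j}2^{j-i-1}(v^{i+1}-2v^i)\in\mathbb R^S.$$

Thus $\|\beta^j\|\le\eta^j$ and $\varepsilon_j\to0$. It follows that

$$\ln y_i(z^j)=a_i^T\bar c+2^ja_i^T\hat v+o(1).$$

Since $y^*$ is an accumulation point, we must have $\hat v\in V$, $\bar y(\bar c)=y^*$ and $t(\hat v)<1$. Hence both $y(z^j)$ and $y(w^j)$ converge to $y^*$. The residual bound follows from the Lipschitz continuity of $G$. An accumulation point $M_*$ of $\{M_j\}$ vanishes on $V$ and satisfies $\sigma_S(M_*)\ge\gamma$. Therefore

$$\mathbb R^S\cap V=\{0\}. \tag{16}$$

For large $j$, Lemma 4.4 applies with $Z=\{\bar c\}$ and $\mu=\gamma$. Fix $\tau\in(0,1)$, allowing also $\tau=0$ if $J=\emptyset$, and define

$$E_j:=\|\alpha^j+\beta^j\|+\tau^{2^j}.$$

Since $N_j\to\infty$, we have $2Ks_j\le\tau^{2^{j+1}}$ for large $j$. The first inequality in (15) then gives

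$$\varepsilon_j\le\|\alpha^j+\beta^j\|+2N_j\|\beta^j\|\le E_j,$$

and the second gives

$$E_{j+1}\le\varepsilon_{j+1}+\tau^{2^{j+1}}\le K\psi(E_j)E_j+2E_j^2.$$

So $E_j\to0$ Q-superlinearly, and Q-quadratically if $G$ is strongly semismooth.

Take $\tau=t(\hat v)$. By (16), $P_I$ is injective on $\mathbb R^S$, so (13) yields $\|y(z^j)-y^*\|\asymp E_j$. This proves (b) and (c).

For (d), each $z_i^j$ converges in $[-\infty,\infty]$. Hence $\xi(z^j)$ converges to its accumulation point $x^*$, and index $i$ is active at $x^*$ exactly when $\hat v_i\ne0$. The definition of $\lambda$ shows that

$$|\xi_i(z^j)-x_i^*|\asymp\begin{cases}\exp(-2^j|\hat v_i|),& i\text{ active},\\ |\alpha_i^j+\beta_i^j|,& i\text{ inactive}.\end{cases}$$

Let $\tau$ be the maximum of $\exp(-|\hat v_i|)$ over the active indices. If there are none, then $\hat v=0$ and $J=\emptyset$, and we take $\tau=0$. In both cases $\|\xi(z^j)-x^*\|=O(E_j)$. If the active columns of $P_I$ vanish, then $S$ contains no active index by (16), and $\|\xi(z^j)-x^*\|\asymp E_j$. $\square$

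It remains to show that some call survives.

**Proposition 4.6** *Let $(P,G,y^*)$ satisfy (B) or (C). If step (S.2) is entered at a point $z$ with $y(z)$ sufficiently close to $y^*$, then one of its calls is never abandoned.*

**Proof.** Otherwise there are points $z^\nu$ with $y(z^\nu)\to y^*$, and matrices $M_\nu\in\partial\Phi(z^\nu)$, for which all calls are abandoned. We pass to subsequences without changing notation. Thus we may assume that $M_\nu\to M_*$ and that the pivot order is constant. Let $q:=\operatorname{rank}M_*$ and $S:=S_q$.

The columns of $M_*$ in $S$ are linearly independent. To see this, suppose that the first $i<q$ of them are. The distances of the columns of $M_\nu$ from the span of its first $i$ pivot columns then converge to the corresponding distances for $M_*$. So the next pivot maximizes this distance for $M_*$ too, and the maximum is positive because $i<q$.

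Under (B), all limiting Jacobians have the same kernel. Under (C), the only limiting Jacobian is $G'(y^*)\operatorname{diag}(y^*)P$. In both cases, all of them are injective on $\mathbb R^S$. By compactness, there is $\mu>0$ with

$$\sigma_S(M)\ge\mu\quad\text{for all }M\in\partial\Phi(w)\text{ with }y(w)\text{ near }y^*. \tag{17}$$

We next find a splitting of $z^\nu$ that has the form (14) for $j=0$, with data $\hat c^\nu,\hat v^\nu$ such that

$$\hat c^\nu\to\bar c,\qquad\bar y(\bar c)=y^*,\qquad\varepsilon_0+t_0\to0\qquad(\nu\to\infty). \tag{18}$$

*Case 1: (B) holds.* Then $\mathbb R^n=\mathbb R^S\oplus V$. Write $z^\nu=d^\nu+\hat v^\nu$ accordingly. Since $P_Id^\nu=P_Iz^\nu$ converges and $P_I$ is injective on $\mathbb R^S$, the vectors $d^\nu$ converge to some $\bar c\in\mathbb R^S$ with $\bar y(\bar c)=y^*$. Their boundedness also gives $t(\hat v^\nu)\to0$. The splitting (4) is

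$$c^0=d^\nu+M_\nu^SM_\nu\hat v^\nu,\qquad v^0=\hat v^\nu-M_\nu^SM_\nu\hat v^\nu.$$

By (11) and (17), $M_\nu^SM_\nu\hat v^\nu\to0$. Thus (18) holds with $\hat c^\nu=\bar c$ and $Z=\{\bar c\}$.

*Case 2: (C) holds.* We may assume that there is $r\in\{0,\dots,n\}$ such that $\ell_i(z^\nu)$ is bounded for $i\le r$ and tends to infinity for $i>r$. The integer vectors $b_1,\dots,b_r$ are then bounded, so we may take them to be constant. The numbers $b_i^Tz^\nu$ with $i\le r$ are bounded too. Hence we may assume that $d^\nu:=\Pi_rz^\nu$ converges to some $\bar c$.

Each row of $P_I$ has a positive multiple $b\in\mathbb Z^n$, and $|b|_{z^\nu}$ is bounded. This vector lies in the span of $b_1,\dots,b_r$, since otherwise $\ell_{r+1}(z^\nu)$ would be bounded. Therefore $\hat v^\nu:=z^\nu-d^\nu$ belongs to $V$. As before, $\bar y(\bar c)=y^*$ and $t(\hat v^\nu)\to0$.

We now use an argument related to the fact that an error bound makes the zero set of a smooth mapping a manifold [3]. Let $\Pi$ be the orthogonal projector onto the range of $M_*=\Phi_\infty'(\bar c)$. The matrix $M_*$ maps $\mathbb R^S$ bijectively onto this range. By the implicit function theorem, there are points $\hat c^\nu\in d^\nu+\mathbb R^S$ with $\hat c^\nu\to\bar c$ and $\Pi\Phi_\infty(\hat c^\nu)=0$. By (C), there are zeros $\tilde c^\nu$ of $\Phi_\infty$ with $\|\hat c^\nu-\tilde c^\nu\|=O(\|\Phi_\infty(\hat c^\nu)\|)$. The mapping $(\mathrm{Id}-\Pi)\Phi_\infty$ is continuously differentiable with derivative zero at $\bar c$, so

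$$\|\Phi_\infty(\hat c^\nu)\|=\big\|(\mathrm{Id}-\Pi)\big(\Phi_\infty(\hat c^\nu)-\Phi_\infty(\tilde c^\nu)\big)\big\|\le o(1)\,\|\Phi_\infty(\hat c^\nu)\|.$$

Thus $\Phi_\infty(\hat c^\nu)=0$ for large $\nu$. With the second choice of $Z$, the splitting (5) satisfies (18), where $\alpha^0=d^\nu-\hat c^\nu$ and $\beta^0=0$.

In either case, consider the call with this set $S$ and this splitting, for large $\nu$. Its threshold $\gamma=\|\Phi(z^\nu)\|$ is at most $\mu$. Let $T_j:=\varepsilon_j+t_j$, and suppose that the call reaches step $j$ with $T_j\le\eta^jT_0$. By (10) and (18), $y(w^j)$ is close to $y^*$, uniformly in $j$. So (17) shows that the test in (R.1) is passed. Lemma 4.4 and $s_j\le t_j^2$ give

$$T_{j+1}\le\big(K\psi(T_0)+(K+1)T_0\big)T_j\le\eta T_j.$$

By (10), the left-hand side of (3) is at most

$$CT_{j+1}+\varepsilon_{j+1}+\varepsilon_j\le(C+2)\eta^jT_0\le\eta^j.$$

By induction, the call is never abandoned. This is a contradiction. $\square$

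**Proof of Theorem 4.2.** If all calls were abandoned, step (S.2) would be entered at every iterate. Since $y^k$ accumulates at $y^*$, this contradicts Proposition 4.6. Hence one call produces the tail of $\{x^k\}$, and Proposition 4.5 applies. $\square$

The situation of [21, Theorem 4.1] corresponds to a diagonal matrix $P$.

**Corollary 4.7** *Let (A) hold, and let $x^*$ be an accumulation point of $\{x^k\}$. Suppose that $F$ extends to a neighbourhood of $x^*$, is semismooth at $x^*$, and satisfies $F(x^*)=0$. Suppose further that, in every $H\in\partial F(x^*)$, the columns with $l_i<x_i^*<u_i$ are linearly independent. Then $x^k\to x^*$ Q-superlinearly, and Q-quadratically if $F$ is strongly semismooth at $x^*$.*

**Proof.** Let $P$ be diagonal, with $P_{ii}=-1$ if $x_i^*=u_i$ and $P_{ii}=1$ otherwise. Then $x=X(y)$ for a componentwise rational map $X$, which is a diffeomorphism from a neighbourhood of some $y^*\ge0$ onto a neighbourhood of $x^*$. The set $I$ consists of the inactive indices. The mapping $G:=F\circ X$ inherits (strong) semismoothness. Every limiting Jacobian is a matrix from $\partial F(x^*)$ times a diagonal matrix whose entries are positive on $I$ and zero on $J$. So (B) holds, and Theorem 4.2 (d) gives the Q-rates. $\square$

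Our last result in this section shows that, for semialgebraic mappings, the existence of a representation can be read off from the scaled Jacobians. No formula for $F$ in terms of monomials has to be given.

**Theorem 4.8** *Let $F$ be locally Lipschitz and semialgebraic on $\operatorname{int}\Omega$, and let $\{z^k\}$ be any sequence with $\Phi(z^k)\to0$. The following are equivalent.*

*(i) There is a monomial representation such that $y(z^k)$ accumulates at $y^*$.*

*(ii) There are $R>0$ and an infinite index set $\mathcal K$ such that*

$$\mathcal M:=\{M\in\partial\Phi(z)\mid\|z-z^k\|\le R,\ k\in\mathcal K\}\quad\text{is bounded.}$$

*In case (ii), let $\rho$ be the largest number of linearly independent $a\in\mathbb Q^n$ for which the sequences $a^Tz^k$ are bounded on a common infinite subset of $\mathcal K$. If $\rho=0$, or if the $\rho$-th largest singular value is bounded away from zero on $\mathcal M$, the representation can be chosen to satisfy (B).*

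**Proof.** Since $y_i(z+h)=y_i(z)\exp(a_i^Th)$, (i) implies (ii) by (9).

For the converse we use the following standard facts [14]. Sets defined by first order formulas from semialgebraic data are semialgebraic. A semialgebraic function satisfies a nontrivial polynomial equation and is continuously differentiable off a closed semialgebraic set of lower dimension. A semialgebraic family of nonempty sets has a semialgebraic selection. Step 2 below is an elementary substitute for a preparation theorem such as that of [24].

*Step 1: Adapted coordinates.* Pass to a subsequence of $\mathcal K$ on which $\rho$ is attained. By a diagonal argument, we may assume that $a^Tz^k$ and $(1+|b^Tz^k|)/(1+|a^Tz^k|)$ converge in the extended reals for all $a,b\in\mathbb Q^n$. The subspaces

$$L_a:=\{b\in\mathbb Q^n\mid b^Tz^k=O(1+|a^Tz^k|)\}$$

are then totally ordered by inclusion and form a finite chain. The smallest one, $L_0$, has dimension $\rho$. Choose a basis of $\mathbb Q^n$ such that each $L_a$ is spanned by an initial segment, and use the corresponding linear forms as coordinates.

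Let $p\in\mathbb R^\rho$ be the vector of exponentials of the first $\rho$ coordinates, and let $\zeta\in\mathbb R^{n-\rho}$ collect the others. After changing signs, we have $p^k\to p^*>0$ and $\zeta_i^k\to-\infty$ for all $i$. If a vector involves some basis element, then its subspace in the chain contains that element. Hence

$$\liminf_{k\to\infty}\frac{|a^T\zeta^k|}{|\zeta_i^k|}>0\qquad\text{for all }a\in\mathbb Q^{n-\rho}\text{ with }a_i\ne0. \tag{19}$$

Call a set or function *tame* if it is semialgebraic in $p$ and the variables $\exp(\zeta_i)$. The change of coordinates is rational, so $\Phi=\Phi(p,\zeta)$ and the graph of its generalized Jacobian are tame. If $\rho=n$, we take $y=p$ and $G=\Phi$ and go to the last paragraph of the proof. So let $\rho<n$.

*Step 2: Tame functions of $\zeta$.* A *sector* is a set $\Sigma=\{\zeta\mid b_j^T\zeta<-T\ \forall j\}$ with finitely many rational vectors $b_j$ satisfying $b_j^T\zeta^k\to-\infty$. Sectors are open and convex and contain $\zeta^k$ for large $k$. A finite intersection of sectors contains a sector.

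(a) *Every tame set contains a sector or is disjoint from a sector. The former holds if it contains infinitely many $\zeta^k$.*

By (19), each nonzero polynomial in the $\exp(\zeta_i)$ has one term whose ratio to every other term tends to infinity in modulus along $\{\zeta^k\}$. On a suitable sector, the polynomial has the sign and, up to a factor of two, the size of this term. A tame set is described by finitely many sign conditions, so (a) follows. In particular, a tame function on a sector is continuously differentiable on a smaller sector.

(b) *If $h$ is a tame real function on a sector, then on a smaller sector either $h=0$, or $h$ has constant sign and $|h(\zeta)|\asymp\exp(a^T\zeta)$ for some rational $a$.*

If $h(\zeta^k)=0$ infinitely often, use (a). Otherwise take an identity $\sum_j\pi_jh^j=0$ with polynomial coefficients $\pi_j$ that are not all zero. At $\zeta^k$, for large $k$, the two largest terms in modulus are nonzero and of comparable size. They have the same indices $i<j$ for infinitely many $k$. Along these, $|h|^{j-i}\asymp|\pi_i/\pi_j|$, which is comparable to a monomial. Now apply (a).

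(c) *If $g$ is tame and bounded on a sector, then for each $i$ there is a rational $\vartheta>0$ with $|\partial g/\partial\zeta_i|\le\exp(\vartheta\zeta_i)$ on a sector.*

Apply (b) to the tame function $h=\partial g/\partial\zeta_i$. Only the second alternative needs attention. Let $\Sigma$ be a sector on which it holds and on which $g$ is bounded and continuously differentiable. Put $d^k:=\zeta^k/|\zeta_i^k|$, and let $\mathbf e_i$ be the $i$-th unit vector. By (19), there is $\bar s>0$ such that $b_j^T(d^k+s\mathbf e_i)\le0$ for all vectors $b_j$ defining $\Sigma$, all $|s|\le\bar s$ and all large $k$. For fixed $\bar\zeta\in\Sigma$ and any $\Lambda>0$, the segment

$$\bar\zeta+\Lambda(d^k+s\mathbf e_i),\qquad|s|\le\bar s,$$

therefore lies in $\Sigma$.

Suppose that $\limsup_ka^Td^k\ge0$, and choose a large $k$ with $\Lambda a^Td^k\ge-1$. On a half of the segment where $a_is\ge0$, we have $a^T\zeta\ge a^T\bar\zeta-1$. There $|h|$ has a positive lower bound independent of $\Lambda$. So $g$ changes by at least a fixed multiple of $\Lambda$, which contradicts its boundedness.

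Consequently $a^T\zeta^k\le2\vartheta\zeta_i^k$ for some rational $\vartheta>0$ and all large $k$. Then $|h(\zeta^k)|\le\exp(\vartheta\zeta_i^k)$ for large $k$, and (a) proves (c).

*Step 3: Construction of $G$.* Let $U$ be a small open box around $p^*$. For large $k$, the set $U\times\{\zeta^k\}$ corresponds to points within distance $R$ of $z^k$. By (ii) and (a), there is a sector $\Sigma$ such that $\Phi$ and its generalized Jacobians are bounded on $U\times\Sigma$. If the singular value bound is assumed, it holds there too, for the same reason. We shrink $\Sigma$ finitely many times below.

Let $\mathcal D$ be an open dense tame set on which $\Phi$ is continuously differentiable. The projection of $\mathcal D\cap(U\times\Sigma)$ is dense in $\Sigma$, so by (a) we may assume that it equals $\Sigma$. Fix $i$, and define

$$m_i(\zeta):=\sup\Big\{\Big\|\frac{\partial\Phi}{\partial\zeta_i}(p,\zeta)\Big\|\ \Big|\ p\in U,\ (p,\zeta)\in\mathcal D\Big\}.$$

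Choose a tame selection $p(\zeta)$ attaining at least half of this supremum, and put $g(\zeta):=\Phi(p(\zeta),\zeta)$. Both $p$ and $g$ are bounded, and they are continuously differentiable on a smaller sector. There

$$\frac{\partial\Phi}{\partial\zeta_i}(p(\zeta),\zeta)=\frac{\partial g}{\partial\zeta_i}(\zeta)-\frac{\partial\Phi}{\partial p}(p(\zeta),\zeta)\,\frac{\partial p}{\partial\zeta_i}(\zeta).$$

Apply (c) to the components of $p$ and $g$. We may assume that $\zeta<0$ on $\Sigma$, so one rational $\vartheta>0$ serves for all of them and for all $i$. Thus $m_i(\zeta)=O(\exp(\vartheta\zeta_i))$ on $\Sigma$.

The complement of $\mathcal D$ has measure zero, $U\times\Sigma$ is convex, and each $\zeta_i$ is monotone along a segment. Integrating along almost all segments and using continuity, we obtain a constant $C$ with

$$\|\Phi(p,\zeta)-\Phi(p',\zeta')\|\le C\Big(\|p-p'\|+\sum_i|\exp(\vartheta\zeta_i)-\exp(\vartheta\zeta_i')|\Big)$$

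on $U\times\Sigma$.

Let $y$ consist of $p$, the monomials $\exp(\vartheta\zeta_i)$, and the monomials $\exp(b_j^T\zeta)$ defining $\Sigma$. Let $y^*:=(p^*,0,0)$. Then $y(z^k)\to y^*$, and every point with $y$ near $y^*$ lies in $U\times\Sigma$. On this set, $\Phi$ is a semialgebraic function of $y$ with some Lipschitz constant $L$. The standard extension formula

$$G_i(\tilde y):=\inf_{(p,\zeta)\in U\times\Sigma}\big\{\Phi_i(p,\zeta)+L\|\tilde y-y(p,\zeta)\|\big\}$$

defines a Lipschitz semialgebraic mapping with $G\circ y=\Phi$ on $U\times\Sigma$.

Locally Lipschitz semialgebraic mappings are semismooth [4], and $G(y^*)=\lim\Phi(z^k)=0$. This proves (i). Finally, $\operatorname{rank}P_I=\rho$. Under the singular value bound, every limiting Jacobian has rank at least $\rho$. Since it vanishes on $V$, condition (B) holds. $\square$

Thus, if the iterates of Algorithm 2.2 for a semialgebraic problem have a subsequence with vanishing residuals that satisfies (ii) and the singular value bound, Theorem 4.2 applies to the whole sequence.

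## 5 Examples

The following examples are analytic, and no numerical experiments are reported. We write $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$ for the Fischer–Burmeister function, which is strongly semismooth. In the first three examples, $F$ is smooth in the interior and has no limit at the origin. Theorem 4.2 (c) applies to each of them whenever the monomials accumulate at the indicated $y^*$.

**Example 5.1 (An unknown exponent).** For (2), take $y=(x_2x_1^{-a},x_1)$, $G(y)=(y_1-1,y_2)$ and $y^*=(1,0)$. The only limiting Jacobian has the rows $(-a,1)$ and $(0,0)$. So (B) holds, whether or not $a$ is rational.

The ordinary Newton point is $(0,\,x_2(1/y_1-a))$. If $\|F(x)\|$ is small, its projection onto $\Omega$ is the origin, and the truncated trial point of [21] is $\|x\|\,x$. There $F_1=y_1\|x\|^{1-a}-1$, which tends to infinity as $F(x)\to0$.

**Example 5.2 (A vanishing phase).** On $\mathbb R_+^2\times\mathbb R$, let

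$$F(x)=\Big(\ln\frac{2x_1}{x_1+x_2}-x_3,\ \ \ln\frac{2x_2}{x_1+x_2}-x_3,\ \ \varphi(x_1+x_2,x_3)\Big).$$

Take $y=(x_1/x_2,\exp(z_3),x_1,x_2)$ and $y^*=(1,1,0,0)$. The outer mapping is strongly semismooth but not differentiable at $y^*$. The first two rows of every limiting Jacobian are $(\frac12,-\frac12,-1)$ and $(-\frac12,\frac12,-1)$. Their common kernel is $V=\operatorname{span}\{(1,1,0)\}$, so (B) holds.

**Example 5.3 (An unprofitable firm).** Minimizing the loss $x_1+x_2-\sqrt{x_1x_2}$ on $\mathbb R_+^2$ leads to

$$F(x)=\Big(\varphi\big(x_1,1-\tfrac12\sqrt{x_2/x_1}\big),\ \ \varphi\big(x_2,1-\tfrac12\sqrt{x_1/x_2}\big)\Big).$$

Take $y=(x_1/x_2,x_1,x_2)$ and $y^*=(s,0,0)$ with any $s\in(\frac14,4)$. Then $G$ is analytic near $y^*$ and $\Phi_\infty$ vanishes identically. The limiting ratio is not unique and (B) fails, but (C) holds.

For mass action systems, the rank condition is automatic.

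**Corollary 5.4** *Let $\Omega=\mathbb R_+^n$ and $F(x)=P^T\Gamma\,y(\ln x)-b$, where $P\ge0$ has no zero row and $\Gamma$ is diagonal and positive definite. If Algorithm 2.2 yields $F(x^k)\to0$, then $y(\ln x^k)$ converges Q-quadratically.*

**Proof.** The sum of the components of $P^T\Gamma y$ is a combination of the $y_i$ with positive coefficients. So $\{y^k\}$ is bounded and has an accumulation point $y^*$. Take $G(y)=P^T\Gamma y-b$. The only limiting Jacobian is $P^T\Gamma\operatorname{diag}(y^*)P$, whose kernel is $\ker P_I$. Now apply Theorem 4.2 (c). $\square$

Scaling a nonnegative matrix to doubly stochastic form is a system of this kind, with $y$ the nonzero scaled entries. If the matrix has a positive permanent, alternate row and column normalization drives the residual to zero [27]. Offering its $k$-th scaling in (S.3) therefore ensures $F(x^k)\to0$. The scaled matrices then converge Q-quadratically, even when no exact scaling exists, and without first removing the entries that tend to zero.

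Finally, some structural assumption near the boundary is unavoidable. Continuity up to the boundary is not enough, even if the Jacobian determinant equals one.

**Proposition 5.5** *Consider a deterministic method that evaluates $F$ and $F'$ at finitely many interior points per iteration, and let $\delta_k\downarrow0$. There is a function $h$, continuous on $[0,1]$ and smooth on $(0,1]$, such that the iterates for $F(x)=(x_1,\,x_2-h(x_1))$ on $[0,1]\times\mathbb R$ have distance at least $\delta_k$ from the zero $(0,h(0))$ for infinitely many $k$.*

**Proof.** Choose $k_1<k_2<\cdots$ with $\delta_{k_i}\le\frac12 4^{-i}$. Choose a smooth $g$ with $0\le g\le1$, $g(0)=1$ and $g=0$ on $[1,\infty)$. Let $h_0=0$ and $\tau_0=1$. Given $h_{i-1}$, run the method until it has produced $x^{k_i}$. Pick $\tau_i\in(0,\tau_{i-1}/2]$ below the first coordinates of all points evaluated so far. Set $h_i:=h_{i-1}\pm4^{-i}g(\cdot/\tau_i)$, with the sign chosen so that $|x_2^{k_i}-h_i(0)|\ge4^{-i}$.

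The uniform limit $h$ agrees with $h_{i-1}$ on $[\tau_i,1]$. Hence it is smooth on $(0,1]$ and leads to the same iterate $x^{k_i}$. Since $|h(0)-h_i(0)|\le\frac13 4^{-i}$, we get $|x_2^{k_i}-h(0)|\ge\delta_{k_i}$. $\square$

## 6 Final Remarks

A strictly feasible method can converge at Newton's rate without any extension of $F$ to the boundary. It suffices that $F$ is semismooth in some system of monomials and that these accumulate at a zero satisfying (B) or (C). The method does not have to know the monomials.

The rates are asymptotic, and we give no bound on the work spent before the surviving call starts. Until then, step (S.2) may make up to $(n+1)(n+2)$ calls per iteration, so an implementation would have to be selective. If a ratio of vanishing slacks has a positive limit in the representation, the Q-rate is proved for the monomials, and only an R-rate for $x^k$. Condition (C) concerns the limiting system and differs from the constrained error bound of [17, 22], so those results are not contained in ours. Singularities with unbounded scaled Jacobians, such as $(x_2-1)/x_1$ near $(0,1)$, are not covered.
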